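# Universal Linearity via Risk-Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvijotham, Fazel and Todorov showed that risk-averse policy optimization is convex when the risk factor, control cost and actuator noise satisfy $\alpha R_t\succeq\Sigma_t^{-1}$. We show that the same condition decides when linear policies are optimal in decentralized control with linear dynamics, Gaussian noise and exponential-of-quadratic cost. If it holds for every agent that can signal, then linear policies are optimal among all measurable policies, for any number of agents and any linear information structure. The optimum is computed by determinant maximization. The condition is exact: with three or more agents, any violation by an agent other than the last admits a problem in which linear policies are suboptimal. Arbitrarily close to the threshold, all linear policies can have infinite cost while a nonlinear policy has finite cost.

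## 1 INTRODUCTION

A standard lesson of decentralized control is that the difficulty of a problem is decided by who knows what, and when. Linear-quadratic-Gaussian problems have linear solutions if information is partially nested (Ho and Chu, 1972). Otherwise an agent may use its input as a message, and nonlinear policies can win (Witsenhausen, 1968).

The convexity condition $\alpha R_t\succeq\Sigma_t^{-1}$ of Dvijotham, Fazel and Todorov (2014) makes no reference to information. Their policies are linear combinations of arbitrary features, and their theorem does not say which features are needed. In this paper we ask whether Witsenhausen's phenomenon survives their convexification, and if not, where it disappears.

We prove that under their condition linear policies are optimal for every information structure (section 3). We then show that no weaker condition on $(\alpha,R_t,\Sigma_t)$ has this property, except that the last agent is exempt, and we bound from below what linear policies can lose when it fails (section 3.2). In section 4 we compute the optimal policy, and in section 5 we apply the results to state-space systems.

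### 1.1 RELATED WORK

Linear optimality for the exponential criterion goes back to Jacobson (1973) for centralized control. Krainak, Speyer and Marcus (1982) proved it for static teams, extending the stationarity argument of Radner (1962). Krainak, Machell, Marcus and Speyer (1982) treated dynamic teams that share information with a one-step delay.

For nonclassical information, the stochastic results we know concern particular structures with risk-neutral cost. Bansal and Başar (1987) identify two-agent problems with linear solutions. Lu and Li (2026) study when Witsenhausen's scalar problem has one, and Etesami and Touri (2026) show that its optimal first controller is either affine or has no closed form.

The closest earlier results are deterministic. Rotkowitz (2006) showed that linear policies are optimal in a worst-case version of Witsenhausen's problem. Gattami (2012) proved linear optimality for minimax teams with signaling, under an assumption that compares the control weight with the signaling channel. Theorem 3.1 is a stochastic counterpart of that result.

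The proof of theorem 3.1 combines two known ideas. One is the change of measure of Witsenhausen (1988), which also underlies the convexity proof of Dvijotham et al. The other is the stationarity argument for static teams. Further arguments are needed because the reduced exponent is not strictly convex at the threshold, and because we do not assume that any linear policy has finite cost. To our knowledge, theorem 3.1 and its converses, theorems 3.2–3.4, are new. Our counterexamples borrow the parity broadcast of index coding (Birk and Kol, 1998), analog coding along a curve (Shannon, 1949), and noise correction by feedback (Schalkwijk and Kailath, 1966).

## 2 NOTATION

We write $\mathcal N(m,\Sigma)$ for a Gaussian law, $\mathrm E$ for expectation and $\succeq$ for the semidefinite order. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. For $\omega\sim\mathcal N(0,1)$ and $q<1$,

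$$\mathrm E\exp\Big(\frac q2(m+\omega)^2\Big)=\frac1{\sqrt{1-q}}\exp\Big(\frac{q\,m^2}{2(1-q)}\Big).\tag{1}$$

For $q=1$ the left side is infinite for every $m$.

## 3 GENERAL INFORMATION STRUCTURES

Agents $t=1,\dots,N$ act in order. A vector $\xi\sim\mathcal N(0,I_p)$ collects the initial state, disturbances and sensor noise. As in Dvijotham et al., an input $u_t$ reaches the system through actuator noise:

$$y_t=u_t+\omega_t,\qquad \omega_t\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_t\succ0 .$$

The vectors $\xi,\omega_1,\dots,\omega_N$ are independent. Let $x=(\xi,y_1,\dots,y_N)\in\mathbf R^d$. Agent $t$ observes $z_t=C_tx$. The only restriction on $C_t$ is causality: its block $C_{ts}$ multiplying $y_s$ is zero for $s\ge t$.

A policy $\mu$ consists of Borel maps $u_t=\mu_t(z_t)$. Given $\alpha>0$, $Q\succeq0$ and $R_t\succ0$, its cost is

$$J(\mu)=\frac1\alpha\log G(\mu),\qquad G(\mu)=\mathrm E\exp\Big(\frac\alpha2x^TQx+\frac\alpha2\sum_tu_t^TR_tu_t\Big).\tag{2}$$

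Let $J^*$ be the infimum of $J$ over all policies, and $J_{\rm lin}$ the infimum over linear policies. Either may be infinite. Affine policies do no better than linear ones, since offsets shift $(x,u)$ by a constant vector, and $G$ is convex and even in that vector.

**Definition 1 (Signaling).** Agent $s$ *signals* if there is an agent $t$ with $C_{ts}\neq0$ for which $C_s$ is not of the form $LC_t$. That is, someone sees the effect of its input without seeing all of its data.

The last agent never signals. If no agent signals, the information is partially nested.

In proofs we *normalize* by multiplying $u_t,y_t,\omega_t$ by $\Sigma_t^{-1/2}$ and absorbing $\alpha$ into the cost. Then $\alpha=1$ and $\Sigma_t=I$, and the condition $\alpha R_t\succeq\Sigma_t^{-1}$ becomes $R_t\succeq I$.

**Theorem 3.1 (Universal Linearity).** *Suppose that $\alpha R_t\succeq\Sigma_t^{-1}$ for every agent $t$ that signals. Then $J^*=J_{\rm lin}$. If this value is finite, a linear policy attains it, and every optimal policy produces the same inputs almost surely.*

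*Proof.* Normalize. Let $S$ be any set that contains the signaling agents and has $R_t\succeq I$ for all $t\in S$. For $u=(u_1,\dots,u_N)$, let $Fu\in\mathbf R^d$ have $u_t$ in the block of $y_t$ for $t\in S$, and zeros elsewhere. Define $\bar Fu$ in the same way for $t\notin S$. Put $w=x-\bar Fu$. Its blocks are $w_0=\xi$, then $w_t=y_t$ for $t\in S$ and $w_t=\omega_t$ for $t\notin S$.

*Step 1: policies as functions of $w$.* Call $h=(h_1,\dots,h_N)$ *admissible* if each $h_t(w)$ is a Borel function of $C_tw$. Let $A_t=\{s\notin S:C_{ts}\ne0\}$. For $s\in A_t$ we have $s<t$ and $C_s=L_{st}C_t$ for some matrix $L_{st}$. Moreover,

$$z_t=C_tw+\sum_{s\in A_t}C_{ts}u_s .$$

Given a policy $\mu$, define recursively

$$h_t(w)=\mu_t\Big(C_tw+\sum_{s\in A_t}C_{ts}h_s(w)\Big).$$

By induction, $h$ is admissible and $u=h(w)$ along every trajectory. Conversely, any linear admissible map $h_t(w)=K_tC_tw$ is realized by the linear policy

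$$\mu_t(z)=K_t\Big(z-\sum_{s\in A_t}C_{ts}\mu_s(L_{st}z)\Big).$$

*Step 2: change of measure.* The vector $w-Fh(w)=(\xi,\omega_1,\dots,\omega_N)$ is standard Gaussian, and $h_t$ depends only on $w_0,\dots,w_{t-1}$. Conditioning block by block shows that $w$ has density $(2\pi)^{-d/2}\exp(-\frac12\|w-Fh(w)\|^2)$. Hence

$$G(\mu)=(2\pi)^{-d/2}\int e^{\Psi(w,h(w))}dw,\qquad \Psi(w,u)=-\tfrac12w^T(I-Q)w+u^TBw+\tfrac12u^TMu,\tag{3}$$

where, with $R=\mathrm{diag}(R_1,\dots,R_N)$,

$$B=F^T+\bar F^TQ,\qquad M=R-F^TF+\bar F^TQ\bar F .$$

The matrix $R-F^TF$ is block diagonal, with blocks $R_t-I\succeq0$ for $t\in S$ and $R_t\succ0$ otherwise. Thus $M\succeq0$, and

$$u^TMu=0\quad\Longrightarrow\quad Mu=0,\quad\bar Fu=0,\quad u^TB=(Fu)^T.\tag{4}$$

Let $\mathcal K$ be the linear space of matrices with block rows $K_tC_t$. For $K\in\mathcal K$ we have $\Psi(w,Kw)=-\frac12w^T\Lambda(K)w$, where

$$\Lambda(K)=I-Q-K^TB-B^TK-K^TMK.\tag{5}$$

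The corresponding linear policy has $G=\det\Lambda(K)^{-1/2}$ if $\Lambda(K)\succ0$, and $G=\infty$ otherwise.

*Step 3: a lower bound for every policy.* If $J^*=\infty$ there is nothing to prove. So fix any $\mu$ with $G(\mu)<\infty$, and let $h$ be its admissible map.

Call $\lambda\ge0$ *feasible* if $\Lambda(K)+\lambda I\succ0$ for some $K\in\mathcal K$. By lemma 2 in the appendix, the set

$$\mathcal K_\lambda=\{K\in\mathcal K:\Lambda(K)+\lambda I\succeq0\}$$

is compact. For feasible $\lambda$, let $K^\lambda$ maximize $\det(\Lambda(K)+\lambda I)$ over this set. The maximum is positive, so $K^\lambda$ is an interior point. Define

$$\Gamma=(\Lambda(K^\lambda)+\lambda I)^{-1},\qquad \nu=\mathcal N(0,\Gamma),\qquad g=(B+MK^\lambda)w .$$

The derivative of the log-determinant at $K^\lambda$ in a direction $D\in\mathcal K$ is $-2\,\mathrm E_\nu[g^TDw]$, and it vanishes. So $g_t$ and $C_tw$ are uncorrelated under $\nu$. Being jointly Gaussian, they are independent.

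Let $\delta=h(w)-K^\lambda w$. Each $\delta_t$ is a function of $C_tw$, and $\delta\in L^2(\nu)$ by lemma 1 in the appendix. Therefore $\mathrm E_\nu[g^T\delta]=0$. Expanding $\Psi$ gives

$$\Psi(w,h(w))-\tfrac\lambda2\|w\|^2=-\tfrac12w^T\Gamma^{-1}w+g^T\delta+\tfrac12\delta^TM\delta .$$

By (3) and Jensen's inequality,

$$G(\mu)\ \ge\ \sqrt{\det\Gamma}\;\mathrm E_\nu\exp\big(g^T\delta+\tfrac12\delta^TM\delta\big)\ \ge\ \det(\Lambda(K^\lambda)+\lambda I)^{-1/2}.\tag{6}$$

*Step 4: zero is feasible.* All large $\lambda$ are feasible. Let $\lambda_0\ge0$ be the infimum of the feasible values. As $\lambda\downarrow\lambda_0$, the matrices $K^\lambda$ stay in the compact set $\mathcal K_{\lambda_0+1}$, so they have a limit point $K$. The matrix $\Lambda(K)+\lambda_0I$ is positive semidefinite, and by (6) its determinant is at least $G(\mu)^{-2}$. It is therefore positive definite.

If $\lambda_0$ were positive, smaller values would be feasible. So $\lambda_0=0$, and this value is feasible. Now (6) with $\lambda=0$ says that the linear policy given by $K^0$ is at least as good as $\mu$.

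*Step 5: uniqueness.* If $\mu$ is optimal, equality holds in (6) at $\lambda=0$. This forces $\delta^TM\delta=0$ and $g^T\delta=0$ almost everywhere. By (4), $\delta_t=0$ for $t\notin S$, and $\sum_{t\in S}w_t^T\delta_t=0$. Under $\mathcal N(0,I)$ the terms of this sum are martingale differences, square integrable by lemma 1. Its second moment is thus $\sum_{t\in S}\mathrm E\|\delta_t\|^2$, and so $\delta=0$ almost everywhere. Since $w$ has a density, $u=K^0w$ almost surely. This determines the inputs recursively from the noise. ∎

### 3.1 INTERPRETATION

The exponential criterion weighs each outcome by its likelihood and by its cost. Consider the outcome $\omega_t=-u_t$, in which the noise erases the input. It loses $\frac12u_t^T\Sigma_t^{-1}u_t$ in log-likelihood, while the input adds $\frac\alpha2u_t^TR_tu_t$ to the exponent. When $\alpha R_t\succeq\Sigma_t^{-1}$, sending a louder message never reduces the weight of the outcome in which that message is erased.

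This is a regime of expensive control. If all agents satisfy the condition, we may take $S=\{1,\dots,N\}$ and apply Jensen's inequality to (3) under $\mathcal N(0,I)$. The result is that $J^*$ is at least the *expected* cost of applying no input. The value can also be infinite. One might therefore suspect that the theorem covers only problems that were already linear at every smaller $\alpha$. Theorem 3.3 shows that this is not so.

### 3.2 ANALYSIS OF SUB-OPTIMALITY BELOW THE THRESHOLD

Convexity is only a sufficient condition for linear optimality, so linear policies might remain optimal somewhat below the threshold. We show that they do not, even with three agents.

**Theorem 3.2 (Exact Threshold).** *Fix $N\ge3$, $\alpha$ and the matrices $R_t,\Sigma_t$. The following are equivalent:*

1. *$J^*=J_{\rm lin}$ for every $p$, every $Q\succeq0$ and all causal $C_1,\dots,C_N$.*
2. *$\alpha R_t\succeq\Sigma_t^{-1}$ for $t=1,\dots,N-1$.*

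*Proof.* The last agent does not signal, so statement 2 implies statement 1 by theorem 3.1.

Suppose that statement 2 fails at some $s<N$. Normalize, and rotate the inputs so that every $R_t$ is diagonal and the first entry of $R_s$ is $\rho\in(0,1)$. Put $\epsilon=1-\rho$.

We use only the first input coordinates of agent $s$, agent $N$ and one other agent. Relabel these coordinates $0,1,2$, with control weights $\rho,r_1,r_2$. The remaining coordinates will appear in neither $Q$ nor any $C_t$, so they can be set to zero.

Let $a,b,c$ be independent centered Gaussians, obtained by scaling the coordinates of $\xi$. The variances of $a$ and $b$ are $1/(1+L^2)$, and that of $c$ is $1/\rho$. The constant $L>0$ is chosen below. Writing $y=y_0$, take

$$z_0=(a,b),\qquad z_1=(b,\,y+c),\qquad z_2=(a,c),$$

$$\tfrac12x^TQx=\tfrac14(y_1+La)^2+\tfrac14(y_2+Lb)^2 .$$

This structure is causal wherever the third agent comes in the order.

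No agent observes $y_1$ or $y_2$, so we can integrate out $\omega_1,\omega_2$ using (1). We absorb the factor $\exp(L^2(a^2+b^2)/2)$ into the density of $(a,b)$, and write the density of $y$ relative to $\mathcal N(0,1)$. This gives

$$\frac{G(\mu)}{G(0)}=\mathrm E\exp\Big(yu_0+Lau_1+Lbu_2-\frac\epsilon2u_0^2+\frac{1+r_1}2u_1^2+\frac{1+r_2}2u_2^2\Big),\tag{7}$$

where $G(0)=2(1+L^2)$. In (7), the variables $a,b,y\sim\mathcal N(0,1)$ and $c\sim\mathcal N(0,1/\rho)$ are independent.

*The best linear policy is zero.* Let

$$u_0=k_1a+k_2b,\qquad Lu_1=k_3b+k_4(y+c),\qquad Lu_2=k_5a+k_6c .$$

Drop the last two terms in (7) and integrate over $y$ and $c$. The remaining exponent is

$$\tfrac12(u_0+k_4a)^2+\tfrac1{2\rho}(k_4a+k_6b)^2-\tfrac\epsilon2u_0^2+(k_3+k_5)ab .$$

Jensen's inequality yields

$$2\log\frac{G(\mu)}{G(0)}\ge(k_1+k_4)^2+\frac{k_4^2}\rho-\epsilon k_1^2+\rho k_2^2+\frac{k_6^2}\rho .$$

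By Cauchy–Schwarz, the first two terms sum to at least $k_1^2/(1+\rho)\ge\epsilon k_1^2$. Hence $J_{\rm lin}=J(0)$.

*A nonlinear policy is better.* We use the identity

$$y\cdot ab\;-\;a\cdot b(y+c)\;+\;b\cdot ac=0 .\tag{8}$$

Let $f_0,f_1,f_2$ be the functions $ab$, $-b(y+c)$ and $ac$, clipped to $[-T,T]$. Each $f_i$ is a function of $z_i$. Take $(u_0,Lu_1,Lu_2)=\tau(f_0,f_1,f_2)$, and put $X=yf_0+af_1+bf_2$. By independence, $\mathrm EX=0$. Since the $f_i$ are bounded, we may expand (7) in $\tau$:

$$\frac{G(\mu)}{G(0)}=1+\frac{\tau^2}2\,\mathrm E\Big[X^2-\epsilon f_0^2+\frac{(1+r_1)f_1^2+(1+r_2)f_2^2}{L^2}\Big]+O(\tau^3).$$

By (8) and dominated convergence, as $T\to\infty$ the expectation on the right tends to

$$-\epsilon+\frac{(1+r_1)(1+1/\rho)+(1+r_2)/\rho}{L^2}.$$

Choose $L$ so that this is negative, then $T$ large, and then $\tau>0$ small. We obtain $J^*<J(0)=J_{\rm lin}$. ∎

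#### 3.2.1 BOUNDING THE GAP

The gain in theorem 3.2 may be small. The next result gives a problem with fixed, bounded weights in which only $\alpha$ varies. The cost is finite on both sides of the threshold, and below it the gain grows linearly with the number of agents.

**Theorem 3.3 (Transition in the Risk Factor).** *For every $n\ge1$ there is a problem with $n+1$ scalar inputs, $R_t=\Sigma_t=1$ and $\|Q\|=\frac12$, not depending on $\alpha$, such that*

$$J_{\rm lin}=J(0)=\frac n{2\alpha}\log\frac2{2-\alpha}\qquad(0<\alpha<2).$$

*For $1\le\alpha<2$ we have $J^*=J_{\rm lin}$, whereas for $0<\alpha<1$*

$$J_{\rm lin}-J^*\ \ge\ \frac{(1-\alpha)\,n}{320}-\frac12 .$$

*Proof.* Let $\xi=a\in\mathbf R^n$, and number the agents $0,\dots,n$. Agent $0$ observes $a$. Agent $i\ge1$ observes $y=y_0$ and all $a_j$ with $j\ne i$. The state cost is $\frac18\sum_{i\ge1}(y_i-a_i)^2$. The formula for $J(0)$ follows from (1).

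Put $\epsilon=1-\alpha$, $\kappa=\alpha/(4-\alpha)$ and $\sigma^2=1/(1-\kappa)$. As in (7),

$$\frac{G(\mu)}{G(0)}=\mathrm E\exp\Big(yu_0-\frac\epsilon2u_0^2+\sum_{i\ge1}\Big[\frac{\kappa+\alpha}2u_i^2-\kappa a_iu_i\Big]\Big),\tag{9}$$

where now $a\sim\mathcal N(0,\sigma^2I)$ and $y\sim\mathcal N(0,1)$ are independent.

If $1\le\alpha<2$, the exponent in (9) has nonnegative mean for every linear policy. Jensen's inequality gives $J_{\rm lin}=J(0)$, and theorem 3.1 gives $J^*=J_{\rm lin}$. From now on let $\alpha<1$, so that $1\le\sigma^2\le\frac32$.

*Linear policies.* Let $u_0=k^Ta$. Change measure so that, given $a$, we have $y\sim\mathcal N(\epsilon u_0,1)$. Let $\hat a_i$ be the conditional mean of $a_i$ given $z_i$ under the new measure. Agent $i$ learns about $a_i$ only through $\epsilon k_ia_i$ plus standard noise, so $\mathrm E\hat a_i^2\le\epsilon^2k_i^2\sigma^4$. Apply Jensen's inequality under the new measure and minimize over each $u_i$:

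$$\log\frac{G(\mu)}{G(0)}\ge\frac{\epsilon\alpha}2\mathrm Eu_0^2-\frac{\kappa^2}{2(\kappa+\alpha)}\sum_i\mathrm E\hat a_i^2\ge\frac{\epsilon\alpha\sigma^2}2\Big(1-\frac{\epsilon\sigma^2}{12}\Big)\|k\|^2\ge0 .$$

Here we used $\kappa^2/(\kappa+\alpha)=\alpha/((4-\alpha)(5-\alpha))\le\alpha/12$. Hence $J_{\rm lin}=J(0)$.

*A parity broadcast.* Let $m^2=\alpha/(2n(\kappa+\alpha))$, and take

$$u_0=\frac{\kappa m}\alpha\,\|a\|_1\prod_j\operatorname{sign}a_j,\qquad u_i=m\,y\prod_{j\ne i}\operatorname{sign}a_j .$$

Then $\kappa\sum_ia_iu_i=\alpha yu_0$, so the exponent in (9) equals $\epsilon yu_0-\frac\epsilon2u_0^2+\frac\alpha4y^2$ almost surely. Integrating over $y$ gives

$$\frac{G(\mu)}{G(0)}=\Big(1-\frac\alpha2\Big)^{-1/2}\,\mathrm E\exp\Big(-\frac{\epsilon\alpha\,u_0^2}{2(2-\alpha)}\Big).$$

We also have

$$u_0^2=\frac{\|a\|_1^2}{2n(4-\alpha)(5-\alpha)}\ge\frac{\|a\|_1^2}{40n}\ge\frac{\|a\|_1-n/4}{40}.$$

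With $\theta=\epsilon\alpha/160\le1/640$, the last expectation is therefore at most $e^{\theta n/4}(\mathrm Ee^{-\theta|a_1|})^n$. Since $\sigma\ge1$,

$$\mathrm Ee^{-\theta|a_1|}\le1-\theta\sqrt{2/\pi}+\theta^2/2\le e^{-3\theta/4}.$$

Finally, $-\log(1-\alpha/2)\le\alpha$. Thus $\alpha(J(\mu)-J(0))\le\alpha/2-\theta n/2$, which is the claim. ∎

For general weights the loss can be infinite, however slightly the condition is violated.

**Theorem 3.4 (Infinite Gap).** *For every $\rho\in(0,1)$ there is a problem with at most $4+7/(1-\rho)$ scalar inputs and $\alpha R_t=\rho\,\Sigma_t^{-1}$ for all $t$, in which $J_{\rm lin}=\infty$ and $J^*<\infty$.*

The proof is in the appendix. It uses the fact that, below the threshold, an agent can afford to cancel its predecessor's noise with a gain greater than one. A chain of such agents forms a nearly noiseless channel.

## 4 ALGORITHMS AND OPTIMALITY GUARANTEES

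Theorem 3.1 turns the search over measurable policies into a finite-dimensional convex program. Below, all matrices are those of the normalized problem.

**Corollary 1.** *Under the hypothesis of theorem 3.1, consider the problem*

$$\max_{K\in\mathcal K,\ Z\succ0}\ \log\det Z\quad\text{subject to}\quad\begin{pmatrix}I-Q-K^TB-B^TK-Z&K^TM^{1/2}\\M^{1/2}K&I\end{pmatrix}\succeq0.\tag{10}$$

*If it is infeasible, every policy has infinite cost. Otherwise its value is $-2\log\min_\mu G(\mu)$, and an optimal $K$ gives a globally optimal policy through step 1 of the proof of theorem 3.1.*

*Proof.* By Schur complements, the constraint says that $Z\preceq\Lambda(K)$. Apply theorem 3.1. ∎

Problem (10) has the standard form solved by the interior-point methods of Vandenberghe, Boyd and Wu (1998). Exactly at the threshold it can take a classical form.

**Corollary 2 (Matrix Completion).** *Suppose that the inputs are scalar, that $\alpha=R_t=\Sigma_t=1$, and that each agent observes a subset of the earlier coordinates of $x$. Erase the entries $(y_t,x_j)$ and $(x_j,y_t)$ of $I-Q$ whenever agent $t$ observes $x_j$. Then $J^*<\infty$ if and only if the remaining partial matrix has a positive definite completion. If $Z$ is the completion of largest determinant, the optimal gain from $x_j$ to $u_t$ is the corresponding entry of $I-Q-Z$.*

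*Proof.* Take $S=\{1,\dots,N\}$. Then $M=0$ and $\Lambda(K)=I-Q-FK-(FK)^T$, which ranges over all symmetric completions. ∎

**Remark 1.** Let agent 1 observe a scalar $\xi$ and let agent 2 observe only $y_1$. Index $x=(\xi,y_1,y_2)$ by $0,1,2$. By Fischer's determinant inequality, the best completion sets the erased entries to zero. So whenever the value is finite, the optimal policy is $u_1=-Q_{01}\xi$ and $u_2=-Q_{12}y_1$. It does not depend on $Q_{02}$, the coefficient that rewards telling agent 2 about $\xi$.

## 5 CONTROL PROBLEMS

Consider a linear system over a finite horizon, driven by several control stations $j$:

$$X_{\tau+1}=A_\tau X_\tau+\sum_jB^j_\tau(u^j_\tau+\omega^j_\tau)+\eta_\tau .$$

The measurements are linear in the state, with optional additive noise. The initial state, the disturbances $\eta_\tau$ and the measurement noise are jointly Gaussian and centered. The actuator noises $\omega_\tau^j\sim\mathcal N(0,\Sigma_\tau^j)$ are nondegenerate, mutually independent, and independent of the rest.

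At each time, each station has access to an arbitrary prescribed subset of the current and past measurements. This allows sparsity, delays and loss of memory. The criterion is (2), with total cost

$$\frac12\sum_\tau X_\tau^TQ_\tau X_\tau+\frac12\sum_{\tau,j}(u^j_\tau)^TR^j_\tau u^j_\tau,\qquad Q_\tau\succeq0 .$$

**Corollary 3.** *If $\alpha R^j_\tau\succeq(\Sigma^j_\tau)^{-1}$ for all $\tau$ and $j$, then either every controller has infinite cost, or linear feedback on the available measurements is optimal among all measurable controllers. The gains solve (10).*

*Proof.* Treat each pair $(\tau,j)$ as an agent, ordered by time. States and measurements are causal linear functions of the exogenous noise and the effective inputs $u^j_\tau+\omega^j_\tau$. So the problem has the form of section 3, and corollary 1 applies. ∎

In particular, take the feature-based policies of Dvijotham et al. for such a system. Once the features include the available measurements, adding nonlinear functions of those measurements cannot lower the optimal cost.

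## 6 CONCLUSION AND FUTURE WORK

The condition that makes risk-averse policy search convex is also the exact condition under which linear policies are optimal for all information structures with three or more agents. When it holds, one convex program finds the optimum over all measurable policies or shows that none has finite cost. When it fails, linear policies can be infinitely worse.

Two questions remain open. For two agents, theorem 3.1 applies, but we have not shown that its condition is necessary. We also do not know whether the number of agents in theorem 3.4 must grow as $\rho\to1$.

## APPENDIX

The two lemmas use the notation and hypotheses of the proof of theorem 3.1.

**Lemma 1.** *If $G(\mu)<\infty$, then $h\in L^2(\nu)$ for every nondegenerate centered Gaussian measure $\nu$ on $\mathbf R^d$.*

*Proof.* Assume inductively that $h_s\in L^2(\nu)$ for all $s<t$. All cost terms are nonnegative, and $R_s\succeq I$ for $s\in S$. Hence

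$$G(\mu)\ge\mathrm E\exp\Big(\tfrac12u_t^TR_tu_t+\tfrac12\sum_{s\in S,\,s<t}\|u_s\|^2\Big).$$

The integrand depends only on $w_0,\dots,w_{t-1}$. Relative to the standard Gaussian, these blocks have density $\exp\sum_{s\in S,\,s<t}(w_s^Th_s-\frac12\|h_s\|^2)$. Therefore

$$G(\mu)\ge\mathrm E_\nu\exp\big(\tfrac12h_t^TR_th_t+Y\big),\qquad Y=\sum_{s\in S,\,s<t}w_s^Th_s+\log\frac{d\mathcal N(0,I)}{d\nu}.$$

The last term of $Y$ is a quadratic polynomial, so $Y\in L^1(\nu)$ by the induction hypothesis. The pointwise bound $\frac12h_t^TR_th_t\le\exp(\frac12h_t^TR_th_t+Y)-Y$ and the assumption $R_t\succ0$ give $h_t\in L^2(\nu)$. ∎

**Lemma 2.** *The set $\mathcal K_\lambda$ is compact for every $\lambda\ge0$.*

*Proof.* The set is closed. Suppose that it contains a sequence $K^{(j)}$ with $\|K^{(j)}\|\to\infty$. Along a subsequence, $K^{(j)}/\|K^{(j)}\|\to D\in\mathcal K$ with $\|D\|=1$. Each term $K$ of the sequence satisfies

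$$K^TMK+K^TB+B^TK\preceq(1+\lambda)I-Q .$$

Dividing by $\|K\|^2$ and passing to the limit gives $D^TMD=0$. Dropping the first term and dividing by $\|K\|$ gives $D^TB+B^TD\preceq0$.

By (4), $\bar FD=0$ and $FD+(FD)^T\preceq0$. Causality makes $FD$ strictly block lower triangular. So $FD+(FD)^T$ has trace zero and must vanish, which gives $FD=0$. Thus $D=0$, a contradiction. ∎

### PROOF OF THEOREM 3.4

Let $\alpha=\Sigma_t=1$ and $R_t=\rho$. Let $n$ be the least integer with $900\rho^{n-1}<1$. Since $\log900<7$ and $\log(1/\rho)\ge1-\rho$, we have $n\le2+7/(1-\rho)$. Choose $\beta>\sqrt\rho$ with $900\beta^{2(n-1)}<1$.

Take $\xi\in\mathbf R^2$ and $N=n+2$. Agent $t\le n$ observes $(\xi,y_1,\dots,y_{t-1})$. The last two agents observe only

$$Y=\sum_{t=1}^n\beta^{t-1}y_t .$$

Write $\hat u=(u_{n+1},u_{n+2})$ and $\hat y=(y_{n+1},y_{n+2})$. The state cost is $\frac14\|\hat y-\xi\|^2$. By (1),

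$$G(\mu)=2\,\mathrm E\,e^{V/2},\qquad V=\|\hat u-\xi\|^2+\rho\|\hat u\|^2+\rho\sum_{t\le n}u_t^2 .$$

*Linear policies.* Under a linear policy, $Y$ equals $k^T\xi$ plus a linear function of $\omega_1,\dots,\omega_n$, for some $k\in\mathbf R^2$. Let $v$ be a unit vector orthogonal to $k$. Then $v^T\xi$ is standard Gaussian and independent of $Y$, and hence of $\hat u$. Since $V\ge(v^T\hat u-v^T\xi)^2$, the case $q=1$ of (1) gives $G=\infty$.

*A spiral code.* Identify $\mathbf R^2$ with $\mathbf C$. Define $\psi(s)=s\exp(2\pi i\log_2s)$ for $s>0$, and $\psi(s)=0$ for $s\le0$. This map is Lipschitz with constant $\sqrt{1+(2\pi/\log2)^2}<10$.

The spiral makes one turn each time $s$ doubles. So for $\xi\ne0$ there is a unique $\phi(\xi)\in(\|\xi\|/2,\|\xi\|]$ such that $\psi(\phi(\xi))$ is a positive multiple of $\xi$. With $\phi(0)=0$, the map $\phi$ is Borel and $\|\psi(\phi(\xi))-\xi\|\le\|\xi\|/2$. Take

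$$u_1=\tfrac13\phi(\xi),\qquad u_t=-\omega_{t-1}/\beta\quad(2\le t\le n),\qquad\hat u=\tfrac12\psi(3Y).$$

This is a valid policy, because agent $t\le n$ can recompute all earlier inputs and therefore knows $\omega_{t-1}$.

The sum defining $Y$ telescopes to $u_1+\beta^{n-1}\omega_n$. Hence $\|2\hat u-\xi\|\le\frac12\|\xi\|+30\beta^{n-1}|\omega_n|$, and

$$\|\hat u-\xi\|^2+\|\hat u\|^2=\tfrac12\|\xi\|^2+\tfrac12\|2\hat u-\xi\|^2\le\tfrac34\|\xi\|^2+900\beta^{2(n-1)}\omega_n^2 .$$

Adding the control costs of the first $n$ agents gives

$$V\le\tfrac{31}{36}\|\xi\|^2+\frac\rho{\beta^2}\sum_{t<n}\omega_t^2+900\beta^{2(n-1)}\omega_n^2 .$$

Every coefficient is less than one, and the variables are independent standard Gaussians. By (1), $G(\mu)<\infty$. ∎
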